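# Minimax Signal Strength for Globally Concerned Variable Selection in Longitudinal Log-contrast Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constants, the weakest signal at which the relevant components of a high-dimensional composition can be identified in globally concerned longitudinal quantile regression. We consider $n$ subjects with two visits each and $p\ge n$ components, at most $s\ge2$ of them relevant. Covariates are bounded and have well-conditioned changes between visits, and conditional densities are positive and Lipschitz. The answer depends on the mobility $\sigma$ of a subject's conditional rank, and on the feedback $\eta$ between that rank and the composition at the other visit. If $L=\log p=O(n^{1/2})$ and $s^3L=o(n\sigma)$, the critical size of the integrated coefficient is

$$\sigma\sqrt{\frac Ln}+\min\left\{\Big(\frac{\sigma^3L}{n^2}\Big)^{1/4},\Big(\frac{\sigma^4L}{n^2}\Big)^{2/9}\right\}+\min\left\{\eta,\sigma,\sqrt{\frac Ln}\right\}.$$

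Thus, when feedback is unrestricted and $\sigma\ge\sqrt{L/n}$, no use of within-subject dependence improves on the order $\sqrt{L/n}$. Without feedback, the threshold can fall below $1/n$, and can be polynomially smaller than the threshold at a single quantile level, which we also find. The matching procedure uses exhaustive search and takes $s,\sigma,\eta$ as known.

**Key words and phrases:** Compositional covariates; Longitudinal data; Minimax lower bound; Quantile regression; Variable selection

## 1. Introduction

Longitudinal microbiome studies record a biomarker and a composition of many taxa at successive visits. The composition can change considerably between visits, while a subject whose biomarker is high for one composition often remains high for the next. Such a subject serves as his or her own control. It is natural to ask how much this persistence helps to identify the taxa associated with the biomarker.

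Belloni and Chernozhukov (2011) and Zheng et al. (2015) developed sparse quantile regression over an interval $\Delta$ of levels. Ma et al. (2023) brought this globally concerned approach to longitudinal data and to the zero-sum log-contrast model of Lin et al. (2014). Their theorem on selection consistency requires the smallest integrated effect to be of larger order than $(s\log p/n)^{1/3}$. For independent observations, Jacobson et al. (2026) recover the global oracle estimator when each relevant coefficient function has supremum of larger order than $(s\log p/n)^{1/2}$. At a single level, Tan et al. (2022) obtain oracle properties at the signal order $(\log p/n)^{1/2}$.

The method of Ma et al. (2023) and the later algorithms of Du et al. (2026) use working independence. Ma et al. close by proposing to exploit within-subject correlation through weighted estimating equations, of the kind studied by Jung (1996) and Fu and Wang (2012). Such equations treat one level at a time. Pepe and Anderson (1994) showed that correlation weighting can also create bias when a marginal model conditions only on current covariates. These results concern particular estimators, and leave open what the best selection procedure can achieve.

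In this work, we answer that question for two visits, under the regularity and growth conditions of Section 3. The answer has three parts.

1. The marginal model alone permits no gain in order over $(\log p/n)^{1/2}$, as long as the rank mobility $\sigma$ is at least this large.
2. Without feedback, an integrated effect can be much weaker than an effect at one level. For fixed $\sigma$, the two thresholds are $\sigma(\log p/n)^{1/2}$ and $\sigma^{1/2}(\log p/n)^{1/2}$, up to constants free of $\sigma$.
3. Without feedback and for $p$ polynomial in $n$, the integrated threshold passes through three regimes as $\sigma$ decreases. It is proportional to $\sigma$, then $\sigma^{3/4}$, then $\sigma^{8/9}$.

Our lower bounds use the random-sign method of Ingster and Suslina (2003). The last regime has the form of the Gaussian white noise selection rate (Ingster and Stepanova, 2014), with noise level $\sigma n^{-1/2}$. The upper bounds use minimum distance estimation (Yatracos, 1985) and balancing weights (Javanmard and Montanari, 2014). Comparing rank distributions across periods is an established identification device (for example, Ishihara, 2020). Two further ingredients are needed here. One is a perturbation that changes the margin at one visit and leaves the other intact. The other is a reindexing of the coefficient curve that removes the root-$n$ error in its quantile labels.

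Section 2 introduces the model and the procedure. Section 3 states the results, Section 4 presents the least favorable example, and Section 5 discusses limitations. All proofs are in the Supplementary Materials below.

## 2. Methodology

### 2.1 Longitudinal log-contrast model with rank mobility and feedback

We observe $n$ independent copies of $(Y_1,W_1,Y_2,W_2)$, where $Y_k$ is the response and $W_k$ is a positive $p$-part composition at visit $k$. Let $Z_{k,j}=\log W_{k,j}-p^{-1}\sum_l\log W_{k,l}$ and $V_k=(1,Z_k^\top)^\top$. This centering leaves all log-contrasts unchanged. Fix $\Delta=[\tau_L,\tau_U]$ with $0<\tau_L<\tau_U<1$. We assume

$$Q_{Y_k}(\tau\mid Z_k)=V_k^\top\gamma_0(\tau)=\alpha_0(\tau)+Z_k^\top\beta_0(\tau),\qquad \sum_{j=1}^p\beta_{0j}(\tau)=0,\qquad \tau\in\Delta. \tag{2.1}$$

This is the model of Ma et al. (2023), with the intercept as the only regular covariate. The target is $S_\Delta=\{j:\beta_{0j}\not\equiv0\text{ on }\Delta\}$, and $|S_\Delta|\le s$. We measure the signal by

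$$\xi=\min_{j\in S_\Delta}\int_\Delta|\beta_{0j}(\tau)|\,d\tau\qquad\text{or}\qquad \xi^\circ=\min_{j\in S_\Delta}\sup_{\tau\in\Delta_0}|\beta_{0j}(\tau)|.$$

The first is the measure used by Ma et al. In the second, $\Delta_0$ is a fixed nonempty compact subset of the interior of $\Delta$, possibly a single level.

Let $F_k(\cdot\mid Z_k)$ be the conditional distribution function of $Y_k$, assumed continuous, and let $U_k=F_k(Y_k\mid Z_k)$ be the conditional rank. *Mobility* is at most $\sigma\in(0,1]$ if

$$E\{\exp(|U_2-U_1|/\sigma)\mid U_1,Z_1,Z_2\}\le3. \tag{2.2}$$

*Feedback* is at most $\eta\in[0,1/2]$ if

$$\text{given }(Z_1,Z_2),\text{ each }U_k\text{ has a density on }[0,1]\text{ with values in }[1-\eta,1+\eta]. \tag{2.3}$$

Condition (2.2) always holds with $\sigma=1$. Taking $\eta=0$ gives the distributional form of the Pepe–Anderson condition. Gaussian random-intercept errors that are independent of the covariates, with correlation $\varrho$, have $\eta=0$ and $\sigma=O\{(1-\varrho)^{1/2}\}$.

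Put $L=\log p$, $\lambda=(L/n)^{1/2}$ and $\omega=\min(\eta,\sigma,\lambda)$. The critical rates will be

$$r_n=\sigma\lambda+\min\{(\sigma^3L/n^2)^{1/4},(\sigma^4L/n^2)^{2/9}\}+\omega,\qquad r_n^\circ=\min\{\sigma^{1/2}\lambda,(\sigma\lambda)^{4/5}\}+\omega .$$

We write $\|\cdot\|$ for the Euclidean norm and $\Gamma_m=\{(\alpha,\beta^\top)^\top:\sum_j\beta_j=0,\ \|\beta\|_0\le m\}$. Below, $K$ is the regularity constant of Section 3, and $C_1,\dots,C_4$ are sufficiently large constants, chosen in that order. If a step is infeasible, the procedure returns the empty set.

### 2.2 Preliminary estimation by within-subject comparison

If $\min(\eta,\sigma)>\lambda$, we first join visit 1 of subject $2i-1$ to visit 2 of subject $2i$. We then run the procedure on these $\lfloor n/2\rfloor$ artificial subjects, with $(\sigma,\eta)=(1,0)$. We may therefore describe it assuming $\omega=\min(\eta,\sigma)$.

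Split the subjects into three groups of size $\lfloor n/3\rfloor$, and let $\mathbb P_b$ denote the average over group $b=0,1,2$. Set $\bar V=(1,\bar Z^\top)^\top=\mathbb P_0V_1$, $x_k=Z_k-\bar Z$ and $I_k(\gamma)=1(Y_k\le V_k^\top\gamma)$.

When $\eta=0$, the difference $I_1(\gamma)-I_2(\gamma)$ has conditional mean zero at every point of the curve $\gamma_0(\cdot)$. It locates the curve, but does not say which level belongs to which point. We therefore index the curve by $t=\bar V^\top\gamma_0(\tau)$. Write $\tau=\pi(t)$ for the inverse map and $\theta(t)=\beta_0\{\pi(t)\}$. Reindexing does not change the support.

Let $\delta_0=s^{1/2}\lambda$, $\epsilon=(\sigma\lambda)^{1/3}$, $\Delta_\epsilon=[\tau_L+\epsilon,\tau_U-\epsilon]$, and

$$\phi_{e,g}=\operatorname{sign}\{(V_1^\top e)(V_2^\top g)-(V_2^\top e)(V_1^\top g)\}.$$

Call $\gamma\in\Gamma_s$ *admissible* if

$$\sup_{e\in\Gamma_{2s}}\big|\mathbb P_0[\operatorname{sign}(V_1^\top e)\{I_1(\gamma)-\tau\}]\big|\le C_1\delta_0\quad\text{for some }\tau\in\Delta_\epsilon, \tag{2.4}$$

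$$\sup_{e,g\in\Gamma_{2s}}\big|\mathbb P_0[\phi_{e,g}\{I_1(\gamma)-I_2(\gamma)\}]\big|\le C_1(\sigma^{1/2}\delta_0+\omega). \tag{2.5}$$

Take the smallest closed interval containing $\bar V^\top\gamma$ for all admissible $\gamma$. Shorten it by $K\epsilon$ at each end, and call the result $\mathcal T$. At each point $t$ of a grid of mesh $n^{-2}$ in $\mathcal T$, choose an admissible $\gamma$ with $\bar V^\top\gamma=t$, and let $\tilde\theta(t)$ be its slope part. Extend $\tilde\theta$ to $\mathcal T$ as a step function.

### 2.3 Selection by pooling quantile levels

Put $\delta=C_2(\sigma^{1/2}\delta_0+\omega)$, and select every $j$ with $\sup_{\mathcal T}|\tilde\theta_j|>\delta$. If $\omega>\sigma^{1/2}\delta_0$, stop. Otherwise, test each remaining $j$ as follows, where we suppress dependence on $j$.

Let $\vartheta$ be $\tilde\theta$ with its $j$th coordinate set to zero. Let $t^*=t\pm\delta^{1/2}$, with the sign pointing toward the middle of $\mathcal T$, and define

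$$\hat q_k(t)=t+x_k^\top\vartheta(t),\qquad \hat d_k(t)=\frac{\hat q_k(t^*)-\hat q_k(t)}{t^*-t}.$$

In each group $b=1,2$, choose subject weights $a\in[-K,K]$, using only the covariates and group 0, such that

$$|\mathbb P_b(a\,x_{2,l})-1(l=j)|\le C_3\lambda,\qquad |\mathbb P_b\{a\,x_{1,l}\,\hat d_2(t)/\hat d_1(t)\}|\le C_3\lambda \tag{2.6}$$

for all $l\le p$ and $t\in\mathcal T$. The score process is

$$\Psi_b(t)=\mathbb P_b\big(a\,\hat d_2(t)\,[1\{Y_1\le\hat q_1(t)\}-1\{Y_2\le\hat q_2(t)\}]\big).$$

For a target rate $r$, divide $\mathcal T$ into $M=\lceil r^{-1/2}\rceil$ intervals $B_1,\dots,B_M$ of common length $h$. Let $T_b\in\mathbb R^M$ have coordinates $h^{-1/2}\int_{B_l}\Psi_b(t)\,dt$. We obtain two selectors:

- $\hat S$ takes $r=r_n$ and adds $j$ when $\langle T_1,T_2\rangle>C_4r^2$.
- $\hat S^\circ$ takes $r=r_n^\circ$ and adds $j$ when $h^{-1/2}\|T_1\|_\infty>C_4r$.

## 3. Theoretical Results

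Fix $K\ge8$. We impose the following conditions, for $k=1,2$.

**(C1)** The function $\gamma_0$ is continuously differentiable on $\Delta$. Almost surely, $\tau\mapsto V_k^\top\gamma_0'(\tau)$ is $K$-Lipschitz with values in $[1/K,K]$.

**(C2)** We have $\|Z_k\|_\infty\le K$. For $\gamma\in\Gamma_{2s}$, $E(V_k^\top\gamma)^2\ge\|\gamma\|^2/K$ and $E|V_k^\top\gamma|^3\le K\|\gamma\|^3$.

**(C3)** Almost surely, $\operatorname{Var}(Z_2^\top\beta\mid Z_1)\ge\|\beta\|^2/K$ for all $2s$-sparse zero-sum $\beta$. There are functions $A_j(Z_1,Z_2)$, bounded by $K$, with $E(A_j\mid Z_1)=0$ and $E(A_jZ_{2,l}\mid Z_1)=1(l=j)-1/p$ for all $j,l\le p$.

Condition (C1) says that the conditional density is bounded, bounded away from zero and Lipschitz over the modeled range. The moment bounds in (C2) parallel condition (C5+) of Ma et al. (2023). Condition (C3) requires the composition to change between visits. For bounded covariates, it holds with a suitable $K$ if $\operatorname{Cov}(Z_2\mid Z_1)$ has rank $p-1$ and its Moore–Penrose inverse $\Omega$ has uniformly bounded absolute row sums: take $A=\Omega\{Z_2-E(Z_2\mid Z_1)\}$. The procedure does not know $A$, the covariate distribution or the copula.

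Let $\mathcal P$ be the class of distributions satisfying (2.1)–(2.3), (C1)–(C3) and $|S_\Delta|\le s$. The parameters $p,s,\sigma,\eta$ may vary with $n$, subject to

$$p\ge n,\qquad \log p=O(n^{1/2}),\qquad s\ge2,\qquad s^3\log p=o(n\sigma). \tag{3.1}$$

For fixed $\sigma$ and $p\ge n$, both growth restrictions follow from the condition $s^3\log^2p=o(n)$ of Ma et al.

Theorem 1 gives the threshold for the integrated signal.

**Theorem 1.** *Suppose (3.1) holds. There are constants $c,C>0$, depending only on $K$ and $\Delta$, such that:*

*a. For large $n$, every selector $\tilde S$ satisfies*
$$\inf_{P\in\mathcal P:\ \xi\ge c\,r_n}P(\tilde S=S_\Delta)\le2p^{-1/4}.$$

*b. The selector $\hat S$ satisfies*
$$\inf_{P\in\mathcal P:\ \xi\ge C\,r_n}P(\hat S=S_\Delta)\to1.$$

Theorem 2 treats effects that need only be large at one level.

**Theorem 2.** *Suppose (3.1) holds. Both parts of Theorem 1 hold with $(\xi,r_n,\hat S)$ replaced by $(\xi^\circ,r_n^\circ,\hat S^\circ)$, with constants that may also depend on $\Delta_0$.*

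When $\Delta_0=\{\tau_0\}$, the distributions in the lower bound have active set $S_\Delta$ at $\tau_0$. The bound therefore applies to every locally concerned method, however it weights the visits.

The next result concerns the marginal model without any exogeneity assumption.

**Corollary 1.** *Suppose (3.1) holds and $\sigma\ge\lambda$. If (2.3) is removed from the definition of $\mathcal P$, Theorems 1 and 2 hold with both rates replaced by $\lambda=(\log p/n)^{1/2}$, the selectors being applied to the artificial subjects of Section 2.2.*

Thus, over this class, a procedure that discards the pairing of visits is already optimal in order. Theorem 1 shows that feedback of order $\lambda$ is enough to remove the gain.

To illustrate the gain without feedback, let $s$ be bounded, $p$ polynomial in $n$, $\eta=0$ and $\sigma=n^{-b}$. Up to logarithmic factors, the thresholds are as follows.

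| Range of $b$ | Integrated signal $r_n$ | Single-level signal $r_n^\circ$ |
|---|---|---|
| $0\le b\le1/3$ | $n^{-(2+3b)/4}$ | $n^{-(1+b)/2}$ |
| $1/3\le b\le2/5$ | $n^{-(2+3b)/4}$ | $n^{-(2+4b)/5}$ |
| $2/5\le b<1$ | $n^{-(4+8b)/9}$ | $n^{-(2+4b)/5}$ |

The two columns agree at $b=0$ and differ by a power of $n$ for every $b>0$. The integrated threshold is $o(1/n)$ when $b>5/8$.

## 4. A Least Favorable Example

Let $D_{k,j},D'_{k,j}$ be independent symmetric signs, for $k=1,2$ and $j\le\lfloor p/2\rfloor$. Define log-abundances

$$G_{k,2j-1}=D'_{k,j}+D_{k,j},\qquad G_{k,2j}=D'_{k,j}-D_{k,j}.$$

If $p$ is odd, let $G_{k,p}$ be $\sqrt2$ times another independent sign. Take $W_{k,j}\propto\exp(G_{k,j})$. Then $D_{k,j}=(Z_{k,2j-1}-Z_{k,2j})/2$ is a binary log-contrast.

Fix $\tau_0\in\Delta_0$; for Theorem 1, use the midpoint of $\Delta$. Choose $c_1\in(0,1/2]$ with $[\tau_0-c_1,\tau_0+c_1]\subset\Delta\subset[c_1,1-c_1]$, and put $w=c_1\sigma$.

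Under the reference law $P_0$, the responses are independent of the covariates and $Y_1$ is uniform on $[0,1]$. To obtain $Y_2$, add an independent uniform variable on $[-w,w]$ to $Y_1$, and reflect the result into $[0,1]$. The joint density $f_0$ is symmetric, has uniform margins, and equals $1/(2w)$ when $y_1\in\Delta$ and $|y_1-y_2|<w$.

Let $R$ be a small smooth function supported in $\Delta$. Put $k_w(u)=(w-|u|)_+/w^2$ and

$$\Xi_R(y_1,y_2)=\frac{\partial}{\partial y_1}\{R(y_1)k_w(y_1-y_2)\}.$$

The key property of this function is

$$\int\Xi_R(y_1,y_2)\,dy_2=R'(y_1),\qquad \int\Xi_R(y_1,y_2)\,dy_1=0. \tag{4.1}$$

We consider two conditional densities for the responses given both compositions:

$$f_0(y_1,y_2)+D_{1,j}\,\Xi_R(y_1,y_2)+D_{2,j}\,\Xi_R(y_2,y_1), \tag{4.2}$$

$$f_0(y_1,y_2)\{1+D_{1,j}R'(y_1)+D_{2,j}R'(y_2)\}. \tag{4.3}$$

Both give $F_k(y\mid Z_k)=y+D_{k,j}R(y)$ on $[0,1]$. For (4.2) this follows from (4.1), and holds even given both compositions. For (4.3) it follows by averaging over the sign at the other visit.

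The two laws therefore have identical marginal quantile models. Under (4.2) there is no feedback, and the likelihood perturbation is magnified by $1/\sigma$. Under (4.3), feedback of order $\|R'\|_\infty$ removes the magnification.

## 5. Discussions

Our results delimit what within-subject dependence can contribute to selection in the model of Ma et al. (2023). Unless ranks are almost perfectly preserved, a gain in order requires an exogeneity assumption beyond that model. Under such an assumption, effects spread over an interval of levels can be found at much smaller sizes than effects confined to one level.

We have treated two visits and no regular covariate other than the intercept. The constants are not sharp, and the range $\sigma=O(s^3\log p/n)$ is not covered. The selectors establish attainability, but a practical version would need to avoid exhaustive search and adapt to $(s,\sigma,\eta)$.

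## Supplementary Materials

Throughout, $n$ is large, and $c,C$ are positive constants depending only on $K,\Delta$ and, for Theorem 2, $\Delta_0$. "With high probability" means with probability tending to one uniformly over $\mathcal P$. In S1 and S2 we assume $\omega=\min(\eta,\sigma)$.

### S1. Preliminaries

Since $s^3\lambda^2/\sigma\to0$,

$$s\lambda=o(\epsilon),\qquad\epsilon=o(1),\qquad\delta_0^2=o(\sigma). \tag{S.1}$$

If $\omega\le\sigma^{1/2}\delta_0$, then $\delta\asymp(s\sigma)^{1/2}\lambda$, and so

$$s^{1/2}\delta=o\{\min(\sigma,\epsilon)\},\qquad s\delta=o(1),\qquad\delta^{3/2}=o(\sigma\lambda). \tag{S.2}$$

By (C1) and (C2), $\gamma_0'$ is bounded by $C$ and is $C$-Lipschitz in Euclidean norm. The map $\tau\mapsto\bar V^\top\gamma_0(\tau)$ is an average of conditional quantile functions, so $\pi'$ lies in $[1/K,K]$ and is $C$-Lipschitz.

If $\tau\in\Delta_{\epsilon/2}$ and $|y|\le\epsilon/(4K)$, then (C1) gives

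$$u:=F_k\{V_k^\top\gamma_0(\tau)+y\mid Z_k\}=\tau+\frac{y}{V_k^\top\gamma_0'(\tau)}+O(y^2). \tag{S.3}$$

In this case $Y_k\le V_k^\top\gamma_0(\tau)+y$ if and only if $U_k\le u$.

Put $\ell=|U_2-U_1|+\sigma$ and $J=[U_1-\ell,U_1+\ell]$. By (2.2), (2.3) and Markov's inequality, for every $u$,

$$P(u\in J\mid Z_1,Z_2)\le\tfrac92\int e^{1-|v-u|/\sigma}\,dv\le C\sigma. \tag{S.4}$$

Let $H_k$ be the distribution function of $U_k$ given $(Z_1,Z_2)$. Then $\|H_1-H_2\|_\infty\le\min(2\eta,C\sigma)$. Applying (2.3) to $H_1(u_1)-H_1(u_2)$ gives

$$H_1(u_1)-H_2(u_2)=(1+\varepsilon)(u_1-u_2)+O(\omega),\qquad|\varepsilon|\le\eta, \tag{S.5}$$

for $u_1,u_2\in[0,1]$, where $\varepsilon$ may depend on $u_1,u_2$ and the covariates.

We use two published inequalities.

*Relative deviations* (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets has shatter coefficient at most $e^D$ on $2m$ points. Let $\mathbb P$ be the empirical measure of $m$ independent draws from $P$, and put $z=(D+x)/m$. With probability at least $1-8e^{-x}$, every set $B$ in the class satisfies $|\mathbb PB-PB|\le C\{(zPB)^{1/2}+z\}$.

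*Concentration of norms* (Adamczak, 2008, Theorem 4). Let $X_i$ be independent centered random vectors. Put $\Sigma=\sup_{\|g\|=1}\sum_iE\langle X_i,g\rangle^2$, and let $\mathsf b$ be the $\psi_1$ Orlicz norm of $\max_i\|X_i\|$. With probability at least $1-4e^{-x}$,

$$\Big\|\sum_iX_i\Big\|\le2E\Big\|\sum_iX_i\Big\|+C(\Sigma x)^{1/2}+C\mathsf bx. \tag{S.6}$$

### S2. Technical lemmas

**Lemma 1.** *With high probability, $\tilde\theta$ is well defined and $\sup_{\mathcal T}\|\tilde\theta-\theta\|\le\delta$. Moreover, $\Delta':=\pi(\mathcal T)$ satisfies $\Delta_{(1+K^2)\epsilon}\subset\Delta'\subset\Delta_\epsilon$.*

*Proof.* Consider the events determined by the values of $\operatorname{sign}(V_1^\top e)$, $\phi_{e,g}$, $I_1(\gamma)$ and $I_2(\gamma)$. There are at most $p^{Cs}$ choices of supports. For each choice, these events are determined by four polynomials of degree at most two in $O(s)$ parameters. By Warren (1968), $N$ such polynomials in $k\le N$ variables have at most $(CN)^k$ sign patterns. The log shatter coefficient is thus at most $CsL$. With high probability, all these events satisfy

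$$|\mathbb P_0B-PB|\le C\{\delta_0(PB)^{1/2}+\delta_0^2\}. \tag{S.7}$$

Hoeffding's inequality also gives $\|\bar V-EV_1\|_\infty\le C\lambda$ with high probability. Then $|\bar V^\top e|\le C\|e\|$ on $\Gamma_{2s}$. We work on these two events, and take expectations over a new subject.

*The true curve is admissible.* Let $\tau\in\Delta_\epsilon$. At $\gamma_0(\tau)$, the population version of (2.4) is zero. That of (2.5) is $O(\omega)$ by (S.5), and $P(I_1\ne I_2)\le C\sigma$ by (S.4). Hence (S.7) and (S.1) show that $\gamma_0(\tau)$ is admissible.

*Localization.* Let $\gamma$ satisfy (2.4) at level $\tau_1$, and put $e=\gamma-\gamma_0(\tau_1)$. Using this $e$ in (2.4), together with (S.7), gives

$$C\delta_0\ge E|F_1(V_1^\top\gamma\mid Z_1)-\tau_1|\ge E\min(|V_1^\top e|/K,\epsilon)\ge c\min(\|e\|,\epsilon).$$

The last step is the Paley–Zygmund inequality under (C2). Since $\delta_0=o(\epsilon)$, we get $\|e\|\le C\delta_0$. Thus $\tau=\pi(\bar V^\top\gamma)$ exists, is within $C\delta_0$ of $\tau_1$, and lies in $\Delta_{\epsilon/2}$. Redefine $e=\gamma-\gamma_0(\tau)$. Then $\|e\|\le C\delta_0$, $\bar V^\top e=0$, and $|V_k^\top e|\le Cs\lambda=o(\epsilon)$.

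*Identification.* Put $g=\gamma_0'(\tau)$ and $z_k=V_k^\top e/V_k^\top g$. Write $e_\beta,g_\beta$ for the slope parts, whose supports together have at most $2s$ elements. We have

$$(V_2^\top g)(z_2-z_1)=V_2^\top(e-z_1g).$$

Conditioning on $Z_1$ and using (C1) and (C3) gives $E(z_2-z_1)^2\ge cE\|e_\beta-z_1g_\beta\|^2$. Also,

$$E\{(V_1^\top g)(e_\beta-z_1g_\beta)\}=e_\beta\,E(V_1^\top g)-g_\beta\,(EV_1-\bar V)^\top e .$$

The right side has norm at least $(K^{-1}-C\delta_0)\|e_\beta\|$, and $\bar V^\top e=0$ implies $\|e\|\le C\|e_\beta\|$. Therefore $E(z_2-z_1)^2\ge c\|e\|^2$. Since $E|z_2-z_1|^3\le C\|e\|^3$, the Cauchy–Schwarz inequality yields

$$E|z_2-z_1|\ge c\|e\|. \tag{S.8}$$

*The improved rate.* Note that $\phi_{e,g}=\operatorname{sign}(z_1-z_2)$. By (S.3), (S.5) and $\eta\le1/2$,

$$E[\phi_{e,g}\{I_1(\gamma)-I_2(\gamma)\}]\ge\tfrac12E|z_1-z_2|-C\|e\|^2-C\omega .$$

By (S.3) and (S.4), $P\{I_1(\gamma)\ne I_2(\gamma)\}\le C(\sigma+\|e\|)$. If $\gamma$ is admissible, then (2.5), (S.7) and (S.8) give

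$$\|e\|\le C\{\delta_0(\sigma+\|e\|)^{1/2}+\delta_0^2+\omega\}.$$

Since $\delta_0^2\le\sigma$, it follows that $\|e\|\le C(\sigma^{1/2}\delta_0+\omega)$.

The admissible values of $\bar V^\top\gamma$ include $\pi^{-1}(\Delta_\epsilon)$ and lie in $\pi^{-1}(\Delta)$. Shortening by $K\epsilon$ therefore gives the stated inclusions, and every grid point has an admissible vector. The step approximation adds an error $Cn^{-2}=o(\delta)$. ∎

In Lemmas 2 and 3, assume $\omega\le\sigma^{1/2}\delta_0$ and work on the events of Lemma 1. Let $\mathcal F$ be generated by group 0 and all covariates. A *remaining* index is one with $\sup_{\mathcal T}|\tilde\theta_j|\le\delta$.

**Lemma 2.** *With high probability, for every remaining $j$ and $b=1,2$, we have $c\le\hat d_k\le C$, the constraints (2.6) are feasible, and*

$$\sup_{t\in\mathcal T}\big|E\{\Psi_b(t)\mid\mathcal F\}-\pi'(t)\theta_j(t)\big|\le C(\sigma\lambda+\omega).$$

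*Proof.* Put $e=\vartheta-\theta$, so that $e_j=-\theta_j$. At each $t$, this is a $2s$-sparse zero-sum vector of norm at most $\delta$, altered by at most $\delta$ in one coordinate. Hence $\|e(t)\|_1\le Cs^{1/2}\delta$ and $E\{x_k^\top e(t)\}^2\le C\delta^2$. With high probability, every entry of $\mathbb P_bx_kx_k^\top$ is within $C\lambda$ of its mean given group 0. Since $s\lambda\le1$, this gives

$$\sup_t\mathbb P_b\{x_k^\top e(t)\}^2\le C\delta^2. \tag{S.9}$$

The true quantile is $q_k(t)=t+x_k^\top\theta(t)$. Its derivative lies in $[K^{-2},K^2]$ and is $C$-Lipschitz. Therefore

$$|\hat d_k(t)-q_k'(t)|\le C\delta^{1/2}+\delta^{-1/2}\{|x_k^\top e(t)|+|x_k^\top e(t^*)|\}. \tag{S.10}$$

The right side is at most $C(s\delta)^{1/2}=o(1)$, which bounds $\hat d_k$ above and below.

For feasibility, try $a=A_j$. Write $\hat d_2=1+x_2^\top d$, where $d_j=0$ and $|\sum_ld_l|\le2\delta^{1/2}$. By (C3), $E(A_j\hat d_2\mid Z_1)=-p^{-1}\sum_ld_l$. Both expressions inside the absolute values in (2.6) thus have mean $O(1/p)$ and bounded summands. The vector $d$ takes $O(n^2)$ values as $t$ varies. Hoeffding's inequality and a union bound over these values and $j,l$ prove feasibility.

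Now take any feasible weights, and put $u_k(t)=F_k\{\hat q_k(t)\mid Z_k\}$. By (S.2) and (S.3), $|u_k(t)-\pi(t)|\le\sigma$ and

$$u_k-\pi=\pi'\,x_k^\top e/\hat d_k+O\{(x_k^\top e)^2+|x_k^\top e|\,|\hat d_k-q_k'|\}.$$

By (S.9), (S.10) and the Cauchy–Schwarz inequality, the remainder has $\mathbb P_b$-average $O(\delta^{3/2})$. Apply (S.5), noting that $\eta|u_1-u_2|\le2\eta\sigma\le2\omega$. We obtain

$$E(\Psi_b\mid\mathcal F)=\pi'\,\big[\mathbb P_b\{a(x_1\hat d_2/\hat d_1-x_2)\}\big]^\top e+O(\delta^{3/2}+\omega).$$

By (2.6), the first term is $-\pi'e_j+O(\lambda s^{1/2}\delta)$. The claim follows from (S.2). ∎

**Lemma 3.** *Let $r$ be $r_n$ or $r_n^\circ$. Put $N_b=T_b-E(T_b\mid\mathcal F)$ and $v=\min(\sigma,\sigma^2/h)$. Fix a remaining $j$, an index $l\le M$ and a vector $g\in\mathbb R^M$. On the event of Lemma 2, each of the following has conditional probability at least $1-4p^{-4}$ given $\mathcal F$:*

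$$|\langle N_b,g\rangle|\le C\sigma\lambda\|g\|,\qquad\|N_b\|\le C\{(v/n)^{1/2}+\sigma\lambda\},\qquad|N_{b,l}|\le C\lambda(hv)^{1/2}.$$

*Proof.* Write $T_b=\mathbb P_b\zeta$. The subject contributions $\zeta$ are independent given $\mathcal F$, and all expectations below are conditional on $\mathcal F$. Since $|u_k(t)-\pi(t)|\le\sigma$, the two indicators in $\Psi_b(t)$ can differ only if $\pi(t)\in J$. With $E_l=\pi(B_l)$, this gives

$$|\zeta_l|\le Ch^{-1/2}|E_l\cap J|. \tag{S.11}$$

For $\|g\|=1$, put $f=h^{-1/2}\sum_l|g_l|1_{E_l}$, so that $\int f^2\le C$. Let $f^*$ be its Hardy–Littlewood maximal function, which satisfies $\int f^{*2}\le C\int f^2$. Then $|\langle\zeta,g\rangle|\le C\ell f^*(U_1)$. By (2.2) and (2.3),

$$E\langle\zeta,g\rangle^2\le C\sigma^2\int f^{*2}\le C\sigma^2.$$

Also, (S.11) and (S.4) give $E\zeta_l^2\le CE|E_l\cap J|\le Ch\sigma$. Hence $E\zeta_l^2\le Chv$ and $E\|\zeta\|^2\le Cv$.

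Finally, $\|\zeta\|\le Ch^{-1/2}\ell$. By (2.2), the maximum norm of the centered contributions has $\psi_1$ norm at most $C\sigma h^{-1/2}\log n$. Since $h\asymp r^{1/2}\ge(\sigma\lambda)^{1/2}\ge\lambda^{3/2}$ and $\lambda=O(n^{-1/4})$, we have $\lambda h^{-1/2}\log n\to0$.

Apply (S.6) with $x=4L$ to $\langle\zeta,g\rangle$, to $\zeta$ and to $\zeta_l$, after centering. On division by the group size, its last term is $o(\sigma\lambda)$. This proves the first two bounds. For the third, $|\zeta_l|\le Ch^{1/2}$ shows that the last term is also at most $C\lambda^2h^{1/2}\le C\lambda(h\sigma)^{1/2}$. It is therefore at most $C\lambda(hv)^{1/2}$. ∎

**Lemma 4.** *On the events of Lemma 1, put $m_l=h^{-1/2}\int_{E_l}\beta_{0j}$, where $E_l=\pi(B_l)$. Then*

$$\sup_{\Delta'}|\beta_{0j}|\le C(h^{-1/2}\|m\|_\infty+h^2),\qquad\int_{\Delta'}|\beta_{0j}|\le C(\|m\|+h^2),$$

$$\int_\Delta|\beta_{0j}|\le C\int_{\Delta'}|\beta_{0j}|+C\sigma\lambda.$$

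*Proof.* On $E_l\cup E_{l+1}$, the function $\beta_{0j}$ is within $Ch^2$ of an affine function. The averages of that affine function over the two intervals are its values at their midpoints, whose distance is of order $h$. Hence

$$|\beta_{0j}|\le C\{h^{-1/2}(|m_l|+|m_{l+1}|)+h^2\}\quad\text{on }E_l\cup E_{l+1}.$$

Taking a maximum gives the first bound. Integrating and using the Cauchy–Schwarz inequality gives the second.

Put $\epsilon'=(1+K^2)\epsilon$. For $\tau\in[\tau_L,\tau_L+\epsilon']$,

$$|\beta_{0j}(\tau)|\le2|\beta_{0j}(\tau+\epsilon')|+|\beta_{0j}(\tau+2\epsilon')|+C\epsilon^2,$$

and both shifted points lie in $\Delta'$. Integrate, treat the right end in the same way, and use $\epsilon^3=\sigma\lambda$. ∎

### S3. Proofs of Theorems 1(a) and 2(a)

Use the design of Section 4. It has $\|Z_k\|_\infty\le4$, $E(V_k^\top\gamma)^2=\alpha^2+2\|\beta\|^2$ and $E(V_k^\top\gamma)^4\le12\|\gamma\|^4$ for zero-sum $\beta$. The two compositions are independent, so (C2) and (C3) hold with $A_j=Z_{2,j}/2$.

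*The marginal model.* Suppose $|R'|\le1/2$ and $|R''|\le1$. Let $Q_\pm$ be the inverse of $y\pm R(y)$. The conditional quantile function under either construction is

$$\tfrac12(Q_++Q_-)+\tfrac14(Q_+-Q_-)(Z_{k,2j-1}-Z_{k,2j}).$$

Thus (2.1) holds with support $\{2j-1,2j\}$ when $R\not\equiv0$. Since $Q_\pm'\in[2/3,2]$ and $|Q_\pm''|\le8$, (C1) holds. The points $Q_\pm(\tau)$ lie on opposite sides of $\tau$, each at distance at least $|R(\tau)|/2$. Both active coefficients therefore have absolute value at least $|R(\tau)|/4$. Finally, $|U_2-U_1|\le w+2\|R\|_\infty$, so (2.2) holds if $\|R\|_\infty\le\sigma/4$.

*A reduction.* For each $j\le N:=\lfloor p/2\rfloor$, let $\bar P_j$ be a mixture of laws of the whole sample, all with support $\{2j-1,2j\}$. Suppose

$$E_0(d\bar P_j/dP_0^n)^2\le p^{1/2}. \tag{S.12}$$

The events $\mathcal A_j=\{\tilde S=\{2j-1,2j\}\}$ are disjoint. Two applications of the Cauchy–Schwarz inequality give

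$$\frac1N\sum_j\bar P_j(\mathcal A_j)\le\frac{p^{1/4}}N\sum_jP_0^n(\mathcal A_j)^{1/2}\le\frac{p^{1/4}}{N^{1/2}}\le2p^{-1/4}.$$

Each rate is at most three times its largest summand. It suffices to establish (S.12), for each summand $\rho$, with laws in $\mathcal P$ whose signal is at least $c\rho$. Fix a smooth $\psi$ supported in $[-1,1]$ with $0\le\psi\le\psi(0)=1$, and a sufficiently small constant $c_2>0$.

*The summands other than $\omega$.* Each such $\rho$ is at most $\sigma$, because $\lambda^2\le\sigma$. In this section, put $h=c_1\max(\sigma,\rho^{1/2})$ and

$$R_\nu(y)=c_2\rho\sum_{l=1}^M\nu_l\,\psi\{(y-y_l)/h\},\qquad\nu\in\{-1,1\}^M,$$

where the intervals $(y_l-h,y_l+h)$ are disjoint and contained in $\Delta$. For Theorem 1, take $M=\lfloor|\Delta|/(2h)\rfloor$, so that $\xi\ge c\rho$. For Theorem 2, take $M=1$ and $y_1=\tau_0$, so that $\xi^\circ\ge c\rho$.

For small $c_2$, the required bounds on $R_\nu,R_\nu',R_\nu''$ hold, and $|\Xi_{R_\nu}|/f_0\le Cc_2\rho/\sigma\le1/2$. Hence (4.2) is a probability density. It has no feedback, so its law belongs to $\mathcal P$ for every $\eta$.

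Let $\Lambda_\nu$ be its likelihood ratio to $P_0$ for one subject. The contributions of different bumps to $\Xi_{R_\nu}$ have disjoint supports, and $D_{1,j},D_{2,j}$ are independent and centered. Therefore

$$E_0\Lambda_\nu\Lambda_{\nu'}=1+\mu\sum_l\nu_l\nu_l',\qquad0\le\mu\le Cc_2^2\,h\rho^2/\sigma^2.$$

Let $\bar P_j$ be the mixture over uniform $\nu$. Its second moment in (S.12) is at most $\cosh(n\mu)^M$, whose logarithm is at most $M\min(n\mu,n^2\mu^2)$. We bound this in each case.

- If $\rho=\sigma\lambda$, then $Mn\mu\le Cc_2^2L$.
- If $\rho=\min\{(\sigma^3L/n^2)^{1/4},(\sigma^4L/n^2)^{2/9}\}$, then $h\rho^4\le\max(\sigma\rho^4,\rho^{9/2})\le\sigma^4L/n^2$. Hence $Mn^2\mu^2\le Cc_2^4L$.
- If $\rho=\min\{\sigma^{1/2}\lambda,(\sigma\lambda)^{4/5}\}$ and $M=1$, then $h\rho^2\le\max(\sigma\rho^2,\rho^{5/2})\le\sigma^2\lambda^2$. Hence $n\mu\le Cc_2^2L$.

For small $c_2$, each bound is at most $L/2$, which proves (S.12).

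*The summand $\omega>0$.* Use (4.3) with $R(y)=c_2\omega\,\psi\{(y-\tau_0)/c_1\}$. This is a probability density, because $R'$ is small and integrates to zero. Both signals are at least $c\omega$, and (2.2) holds because $\omega\le\sigma$.

Given both compositions, $Y_k$ has density $1+O(c_2\omega)$. So does $U_k=Y_k+D_{k,j}R(Y_k)$. Since $\omega\le\eta$, (2.3) holds for small $c_2$. The second moment of the sample likelihood ratio is

$$\Big(1+2\int R'^2\Big)^n\le\exp(Cc_2^2n\omega^2)\le p^{1/2},$$

because $\omega\le\lambda$. This proves (S.12). ∎

### S4. Proofs of Theorems 1(b) and 2(b) and Corollary 1

First suppose $\min(\eta,\sigma)\le\lambda$, so that the lemmas apply. By Lemma 1, no irrelevant index has $\sup_{\mathcal T}|\tilde\theta_j|>\delta$.

If $\omega>\sigma^{1/2}\delta_0$, then $\delta\le2C_2r$. When the signal is a large enough multiple of $r$, every relevant $j$ has $\sup_{\Delta'}|\beta_{0j}|>2\delta$, and is selected. For Theorem 1 this follows from the last bound of Lemma 4. For Theorem 2 it follows from $\Delta_0\subset\Delta'$.

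Otherwise, consider a remaining $j$. Lemma 2 and the substitution $\tau=\pi(t)$ give

$$g_b:=E(T_b\mid\mathcal F),\qquad\|g_b-m\|_\infty\le Ch^{1/2}r,\qquad\|g_b-m\|\le Cr.$$

Here $m=0$ if $j$ is irrelevant.

For Theorem 1, write

$$\langle T_1,T_2\rangle=\langle g_1,g_2\rangle+\langle g_1,N_2\rangle+\langle N_1,T_2\rangle.$$

Given $\mathcal F$, the vector $T_2$ is independent of $N_1$. By Lemma 3, the last two terms are bounded by $C\sigma\lambda(\|g_1\|+\|g_2\|+\|N_2\|)$.

Next, $\sigma\lambda(v/n)^{1/2}\le Cr_n^2$. If $r_n\ge(\sigma^3L/n^2)^{1/4}$, this follows from $v\le\sigma$. Otherwise $r_n\ge(\sigma^4L/n^2)^{2/9}$, and it follows from $v\le C\sigma^2r_n^{-1/2}$. Hence $\sigma\lambda\|N_2\|\le Cr_n^2$. A union bound shows that, with high probability, every remaining $j$ satisfies

$$\big|\langle T_1,T_2\rangle-\|m\|^2\big|\le Cr_n(\|m\|+r_n).$$

For large $C_4$, no irrelevant index is added. For a relevant index, Lemma 4 gives $\|m\|\ge c\xi-Cr_n$. It is therefore added once $\xi$ is a large enough multiple of $r_n$.

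For Theorem 2, we have $\lambda v^{1/2}\le Cr_n^\circ$. If $r_n^\circ\ge\sigma^{1/2}\lambda$, use $v\le\sigma$. Otherwise $r_n^\circ\ge(\sigma\lambda)^{4/5}$, and we use $v\le C\sigma^2(r_n^\circ)^{-1/2}$. Since $M\le n\le p$, Lemma 3 and a union bound give

$$h^{-1/2}\|T_1-m\|_\infty\le Cr_n^\circ$$

for all remaining $j$, with high probability. For relevant $j$, Lemma 4 gives $h^{-1/2}\|m\|_\infty\ge c\xi^\circ-Cr_n^\circ$. The conclusion follows as before.

Finally, suppose $\min(\eta,\sigma)>\lambda$. The two visits of an artificial subject are independent, so (2.2) and (2.3) hold with $(\sigma,\eta)=(1,0)$. Model (2.1), (C1) and (C2) are unchanged. Condition (C3) holds with $E(A_j\mid Z_2)$ in place of $A_j$, and its variance bound follows from the law of total variance. Condition (3.1) also persists. The case already proved gives consistent selection at signal $C\lambda$, and $\lambda=\omega$ is at most each original rate. This completes both theorems.

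The last argument does not use (2.3) for the original subjects, so it proves the upper bounds in Corollary 1. The lower bounds follow from Theorems 1(a) and 2(a) with $\eta=1/2$, for which $\omega=\lambda$. ∎

## References

Adamczak R (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability* 13, 1000–1034.

Belloni A and Chernozhukov V (2011). ℓ1-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics* 39, 82–130.

Boucheron S, Bousquet O, and Lugosi G (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

Du C, Li L, Ma H, and Zheng Q (2026). A unified coordinate descent framework for penalized longitudinal log-contrast quantile regression. arXiv:2611.07379.

Fu L and Wang Y-G (2012). Quantile regression for longitudinal data with a working correlation model. *Computational Statistics & Data Analysis* 56, 2526–2538.

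Ingster YI and Stepanova N (2014). Adaptive variable selection in nonparametric sparse regression. *Journal of Mathematical Sciences* 199, 184–201.

Ingster YI and Suslina IA (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Ishihara T (2020). Panel data quantile regression for treatment effect models. arXiv:2001.04324.

Jacobson T, Ham D, and Sherwood B (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

Javanmard A and Montanari A (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* 15, 2869–2909.

Jung S-H (1996). Quasi-likelihood for median regression models. *Journal of the American Statistical Association* 91, 251–257.

Lin W, Shi P, Feng R, and Li H (2014). Variable selection in regression with compositional covariates. *Biometrika* 101, 785–797.

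Ma H, Zheng Q, Zhang Z, Lai H, and Peng L (2023). Globally adaptive longitudinal quantile regression with high dimensional compositional covariates. *Statistica Sinica* 33.

Pepe MS and Anderson GL (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Communications in Statistics – Simulation and Computation* 23, 939–951.

Tan KM, Wang L, and Zhou W-X (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *Journal of the Royal Statistical Society, Series B* 84, 205–233.

Warren HE (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 167–178.

Yatracos YG (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics* 13, 768–774.

Zheng Q, Peng L, and He X (2015). Globally adaptive quantile regression with ultra-high dimensional data. *The Annals of Statistics* 43, 2225–2258.
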